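# Proof Search without Positivity: Inhabitation of Index-Free Tores Types Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Tores is a core language for (co)inductive proofs in which Mendler-style (co)recursion replaces the positivity condition on recursive types. Its type checking problem is decidable. We determine how far this extends to proof search. For types that mention no indices, inhabitation is decidable, even when the inhabitant may use natural number indices and stratified types. The problem is TOWER-complete, so it has no elementary algorithm, and smallest inhabitants have no elementary size bound. The lower bound uses closed types built from unit, products, sums, functions, and non-positive recursive and corecursive types. For closed positive types the same problem takes polynomial time. The upper bound comes from a finite propositional axiomatization, which computes in advance the only (co)induction invariants that are ever needed.

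## 1 Introduction

A proof assistant based on the Curry-Howard correspondence checks the programs that a user writes and tries to supply those that the user omits. The second task is the *inhabitation problem*: given a type, is there a term of that type? It is PSPACE-complete for simple types (Statman 1979) and undecidable for System F (Löb 1976). Recursive types add their own difficulty, because an inductive proof may need an invariant that appears nowhere in the goal.

Jacob-Rao, Pientka and Thibodeau (2018) introduced Tores, a language with indexed (co)recursive types and index-stratified types. It has no polymorphism and no positivity condition. They prove that type checking is decidable and that evaluation terminates, and they ask how their design affects proof search. For goals with indices, inhabitation is undecidable for routine reasons (Section 4.4). The question therefore starts with *index-free* goals, the propositional part of the language.

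We settle this case. First, inhabitation of index-free types is decidable. The search may range over all Tores terms with natural number indices, but indices and stratified types never help: an inhabited index-free type has an index-free inhabitant. Second, the problem is TOWER-complete, already for closed types. This cost comes from dropping positivity, since a closed positive type can be decided by evaluating it as a Boolean expression.

Positive fixed points are known to be eliminable from intuitionistic propositional logic (Ruitenburg 1984; Ghilardi, Gouveia and Santocanale 2020). Mendler's rules, however, do not determine a non-positive type up to logical equivalence. We show that they constrain it by exactly two propositional axioms, which we compute with the quantifiers of Pitts (1992). The freedom that remains gives the lower bound. Negative types behave as undetermined propositions, corecursion creates fresh ones, and sums let a proof walk through them in a prescribed order.

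## 2 Inhabitation in Tores

We use the typing rules of Jacob-Rao et al. (2018) with the index language of natural numbers. All types are well-kinded and are identified up to renaming of bound variables. As in the appendix of that paper, the indices abstracted by a (co)recursive function may not occur free in the (co)recursive type.

### 2.1 Index-Free Types

The *index-free* types are

$$T ::= X \mid 1 \mid T\times T \mid T+T \mid T\to T \mid \mu X.T \mid \nu X.T,$$

where every variable has kind $*$. We write $0$ for $\mu X.X$ and $\neg T$ for $T\to 0$. An index-free type $R$ of the form $\mu X.F$ or $\nu X.F$ is a *binder type*, and $R^\circ=F[R/X]$ is its unfolding.

We write $\Gamma\vdash T$ if some term has type $T$ under $\Gamma$ by a derivation that uses only index-free types. Annotations allow free passage between checking and synthesis. Hence $\vdash$ is intuitionistic natural deduction with four more rules, where $X$ is not free in $\Gamma$ or $C$:

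$$R=\mu X.F:\qquad \frac{\Gamma\vdash R^\circ}{\Gamma\vdash R}\ \mathsf{in}\qquad \frac{\Gamma,\,X\to C\vdash F\to C}{\Gamma\vdash R\to C}\ \mathsf{rec}$$

$$R=\nu X.F:\qquad \frac{\Gamma\vdash R}{\Gamma\vdash R^\circ}\ \mathsf{out}\qquad \frac{\Gamma,\,C\to X\vdash C\to F}{\Gamma\vdash C\to R}\ \mathsf{corec}$$

In particular $\vdash 0\to C$. We call a type *inhabited* if it is the type of some Tores term, index-free or not, without free term or index variables.

**Example 1.** For an index-free type $B$, let

$$D(B)=\mu X.\,\neg X\times(1+B).$$

From $\neg D(B)$ the rule $\mathsf{in}$ gives $D(B)$, so $\vdash\neg\neg D(B)$. We will see that Tores knows nothing more about this type. The parameter $B$ serves only as a name.

**Example 2.** If $\Gamma\vdash F$ and $Y$ is not free in $\Gamma$, then $\mathsf{corec}$ with $C=1$ gives $\Gamma\vdash\nu Y.F$. Read from the goal upwards, this step creates a new variable $Y$, and with it new propositions $D(Y)$, $D(Y\times Y)$, and so on.

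A type is *positive* if each bound variable occurs only positively in the body of its binder. We record the following folklore fact for comparison.

**Proposition 3.** *Inhabitation of closed, positive, index-free types is decidable in polynomial time.*

### 2.2 Propositional Tools

We write $\vdash_i$ for derivability in intuitionistic propositional logic. We read an index-free type as a formula whose *atoms* are type variables and binder types. Thus $0$ is an atom, distinct from the constant $\bot$. When a formula is read as a type, $\bot$ becomes $0$, and $\vdash_i$ implies $\vdash$.

We use the finite model property: $\delta\vdash_i\varphi$ holds if and only if every valuation in a finite Heyting algebra that sends $\delta$ to $\top$ also sends $\varphi$ to $\top$. We also use two published theorems.

**Theorem 4 (Pitts 1992).** *From a formula $\varphi$ and an atom $p$ one can compute formulas $\exists p.\varphi$ and $\forall p.\varphi$, in the atoms of $\varphi$ other than $p$, such that for every $\psi$ not containing $p$,*

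$$\varphi\vdash_i\psi\iff\exists p.\varphi\vdash_i\psi,\qquad\qquad \psi\vdash_i\varphi\iff\psi\vdash_i\forall p.\varphi.$$

Pitts's construction takes elementary time. It is a recursion on sequents in which each call removes a formula and adds at most $c$ formulas of smaller weight, for a constant $c$. Weight is linear in size, and the sum of $(c+1)^{\text{weight}}$ over the sequent decreases at every call. So the depth and branching of the recursion are at most exponential.

**Theorem 5 (Ruitenburg 1984, Theorem 1.9; see also Litak 2024).** *For every formula $\varphi(p)$ there is a number $b$, linear in the size of $\varphi$, such that the iterates $\varphi^b(p)$ and $\varphi^{b+2}(p)$ are provably equivalent.*

The next lemma lets us reason about Pitts's quantifiers inside finite algebras.

**Lemma 6 (Quantifiers in finite algebras).** *Let $\varphi(\vec p,\vec q)$ be a formula, $\mathcal H$ a finite Heyting algebra, and $\vec a,d\in\mathcal H$. Let $h$ range over homomorphisms from $\mathcal H$ to finite Heyting algebras $\mathcal K$, and let $\vec b$ range over $\mathcal K$.*

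1. *If always $\varphi(\vec b,h\vec a)\le hd$, then $(\exists\vec p.\varphi)(\vec a)\le d$.*
2. *If always $hd\le\varphi(\vec b,h\vec a)$, then $d\le(\forall\vec p.\varphi)(\vec a)$.*

Finally, put $\ell_0=0$ and $\ell_{h+1}=2^{\ell_h}$. The class TOWER consists of the problems decidable in time $\ell_{e(n)}$ for some elementary function $e$. Hardness refers to elementary many-one reductions, and no TOWER-hard problem is elementary (Schmitz 2016).

## 3 Decidability Proof

We replace the four rules for binder types by finitely many propositional axioms. We then show that no Tores term proves an index-free type that these axioms miss.

### 3.1 Closure of a Type

**Definition 7 (Closure and rank).** For index-free types, define

$$\mathsf{cl}(X)=\mathsf{cl}(1)=\emptyset,\qquad \mathsf{cl}(A\star B)=\mathsf{cl}(A)\cup\mathsf{cl}(B),\qquad \mathsf{cl}(R)=\{R\}\cup\mathsf{cl}(F)[R/X],$$

where $\star$ is $\times$, $+$ or $\to$, and $R$ is $\mu X.F$ or $\nu X.F$. A set $\mathcal C$ of binder types is *saturated* if $\mathsf{cl}(S)\subseteq\mathcal C$ for all $S\in\mathcal C$. The *inner types* of $R$ are

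$$\mathsf{inn}(R)=\{S\in\mathsf{cl}(F)\mid X\text{ is free in }S\}.$$

A *parameter* of $R$ is an occurrence of a proper subexpression none of whose free variables is bound above it in $R$. The *rank* of $R$ is the number of nodes of its syntax tree that lie outside all parameters.

Inner types can be larger than $R$, so we will recurse on rank.

**Lemma 8 (Properties of closure).**

1. *$\mathsf{cl}(T)$ is finite and saturated. Its members have rank at most the size of $T$, and their free variables are free in $T$.*
2. *If $\mathcal C$ is saturated and contains $R$ with body $F$, then $\mathsf{cl}(R^\circ)\subseteq\mathcal C$, and $\mathcal C\cup\mathsf{inn}(R)=\mathcal C\cup\mathsf{cl}(F)$ is saturated.*
3. *If $X$ is free in $T$ and $S$ is a binder type, then $S\in\mathsf{cl}(T[S/X])$.*
4. *If $R$ has rank $r$, it has fewer than $r$ inner types, and each has rank less than $r$.*

### 3.2 Axioms for Binder Types

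In the premise of $\mathsf{rec}$ the variable $X$ is new, and so is every inner type. These types are known only through their own axioms, so we quantify over them together with $X$.

**Definition 9 (Axioms).** We define a formula $\mathsf{ax}(R)$ by recursion on rank, and write $\mathsf{Ax}(\mathcal C)$ for the conjunction of $\mathsf{ax}(S)$ over $S\in\mathcal C$. Let $E_R=\mathsf{Ax}(\mathsf{inn}(R))$, and let $\vec p$ list the atom $X$ and the atoms in $\mathsf{inn}(R)$.

For $R=\mu X.F$, take a new atom $Z$ and put

$$\Psi_R(Z)=\exists\vec p.\ (X\to Z)\wedge E_R\wedge F,\qquad L_R=\Psi_R^{\,b}(\bot),$$

$$\mathsf{ax}(R)=(R^\circ\to R)\wedge(R\to L_R),$$

where $b$ is given by Theorem 5. For $R=\nu X.F$, put

$$G_R=\forall\vec p.\ (X\wedge E_R\to F),\qquad \mathsf{ax}(R)=(R\to R^\circ)\wedge(G_R\to R).$$

Up to provable equivalence, these formulas do not depend on the name chosen for $X$. By induction on rank and Lemma 8, every atom of $\mathsf{ax}(R)$ is a free variable of $R$ or a member of $\mathsf{cl}(R)$.

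Theorem 4 gives

$$Z\to Z'\ \vdash_i\ \Psi_R(Z)\to\Psi_R(Z').\tag{M}$$

So the iterates of $\Psi_R$ from $\bot$ increase, and Theorem 5 gives $\Psi_R(L_R)\vdash_i L_R$.

For example, $L_0$ is equivalent to $\bot$. For $R=D(B)$ there are no inner types, and the instance $X=\bot$ proves $\Psi_R(\bot)$. Hence $L_R$ is provable, and the axiom says only what Example 1 derived.

**Lemma 10 (Axioms are derivable).** *$\vdash\mathsf{ax}(R)$ for every binder type $R$.*

### 3.3 Interpretation of Types

For the converse we interpret all Tores types, including indexed ones. Fix a finite saturated set $\mathcal C$ and a finite Heyting algebra $\mathcal H$. A kind with $k$ indices denotes the complete lattice of functions $\mathbb N^k\to\mathcal H$.

An index environment $\theta$ assigns numbers to index variables. An environment $\eta$ assigns values to type variables, and also assigns an element of $\mathcal H$ to each member of $\mathcal C$. Bound variables are always chosen not to be free in $\mathcal C$.

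**Definition 11 (Interpretation of types).** If $R\in\mathcal C$, then $[\![R]\!](\theta;\eta)=\eta(R)$. All other types are interpreted by their outermost constructor.

- $1$, $\times$ and $+$ denote $\top$, $\wedge$ and $\vee$.
- $(\vec u);S\to T$ denotes the meet of $[\![S]\!]\Rightarrow[\![T]\!]$ over all values of $\vec u$, and $\Sigma u.T$ denotes the join of $[\![T]\!]$ over all values of $u$.
- $M=N$ denotes $\top$ if $M[\theta]=N[\theta]$, and $\bot$ otherwise.
- Index abstraction and application denote abstraction and application. A stratified type denotes the function defined from its two branches by primitive recursion.
- Let $\Phi(Z)=[\![T]\!](\theta;\eta,Z/X)$. Then $\mu X.T$ denotes the eventual value of the increasing transfinite sequence $Z_\alpha=\bigvee_{\beta<\alpha}\Phi(Z_\beta)$. Dually, $\nu X.T$ denotes the eventual value of $Z_\alpha=\bigwedge_{\beta<\alpha}\Phi(Z_\beta)$.

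A context denotes the meet of its types. A formula over $\mathcal C$ and type variables is evaluated by $\eta$.

The last clause uses inflationary iteration (Abel 2012) in place of the impredicative fixed points of Jacob-Rao et al. We need it for part 1 of the next lemma.

**Lemma 12 (Homomorphisms and substitution).**

1. *If $h:\mathcal H\to\mathcal K$ is a homomorphism of finite Heyting algebras, then $h[\![T]\!](\theta;\eta)=[\![T]\!](\theta;h\eta)$, with $h$ applied pointwise.*
2. *Interpretation commutes with index substitution.*
3. *Suppose $X$ is not free in $\mathcal C$, and $U$ is either a binder type outside $\mathcal C$ or is not index-free. Then $[\![T[U/X]]\!](\theta;\eta)=[\![T]\!](\theta;\eta,[\![U]\!](\theta;\eta)/X)$.*

### 3.4 Proof

**Lemma 13 (Soundness).** *Suppose a Tores term checks against or synthesizes $T$ under $\Delta;\Xi;\Gamma$. Then for every finite saturated $\mathcal C$, every finite $\mathcal H$ and all environments,*

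$$[\![\mathsf{Ax}(\mathcal C)]\!]\wedge[\![\Gamma]\!]\le[\![T]\!].$$

**Theorem 14 (Axiomatization).** *For an index-free type $T$, the following are equivalent:*

1. *$T$ is inhabited in Tores with natural number indices;*
2. *$\mathsf{Ax}(\mathsf{cl}(T))\vdash_i T$;*
3. *$\vdash T$.*

*Proof.* Lemma 13 with $\mathcal C=\mathsf{cl}(T)$ and the finite model property give 1 ⇒ 2. Lemma 10 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. ∎

**Theorem 15 (Decidability).** *Inhabitation of an index-free type of size $n$ is decidable in time $\ell_{O(n^2)}$.*

*Proof.* Closures are computable in elementary time. By Lemma 8, the recursion of Definition 9 has depth and branching at most $n$. Each call eliminates at most $n$ atoms by Theorem 4 and performs at most one iteration by Theorem 5. Each of these operations is elementary, so it adds a constant to the height of the tower bounding time and output size. The total height is $O(n^2)$. Deciding condition 2 of Theorem 14 adds one more exponential. ∎

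## 4 Hardness Proof

We reduce from the following *reachability problem*. An instance consists of a number $k\ge1$ in unary, an alphabet $\mathbb A\supseteq\{0,1\}$, and three finite automata. Two of them recognize sets $I,J\subseteq\mathbb A^*$. The third reads pairs of letters and recognizes a relation $\leadsto$ between words of equal length. The question is whether there are words $u_0\leadsto\dots\leadsto u_m$ of length $\ell_k$ with $u_0\in I$ and $u_m\in J$. This problem is TOWER-hard, because the words can be the configurations of a Turing machine with $\ell_k$ tape squares.

We first solve it on an abstract machine and then express the machine as a type.

### 4.1 Cell Machine

For $i<\ell_{h+1}$, let $\langle i\rangle_h$ be the binary numeral of length $\ell_h$ for $i$, least significant bit first. These numerals address the positions of a word of length $\ell_{h+1}$. For each $h\le k$ we use four relations $\rho_h$ on pairs $(u,v)$ of words of equal length.

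| $\rho$ | $h<k$ | $h=k$ |
|---|---|---|
| $\mathsf{first}$ | $v\in0^*$ | $v\in I$ |
| $\mathsf{last}$ | $v\in1^*$ | $v\in J$ |
| $\mathsf{next}$ | $(u,v)=(1^i0s,\,0^i1s)$ with $s$ binary | $u\leadsto v$ |
| $\mathsf{same}$ | $u=v$ | $u=v$ |

Fix one automaton over $\mathbb A\times\mathbb A$, with state set $Q$, that recognizes $\rho_h$ from a start state $q_{\rho,h}$. Let $\mathsf w\notin Q$ be an extra symbol, which stands for writing.

A *cell* is a node of the tree $\mathbb N^{\le k+1}$. The root $o$ has height $k+1$ and the leaves have height $0$. The *data* of a cell $x$ are the *letters* $a(x)$, for $a\in\mathbb A$, and the *mark* $\mathsf m(x)$. A *store* $\sigma$ is a finite set of cells, containing $o$ and closed under parents, together with some data of these cells.

The *goals* are

$$\mathsf{build}(x),\quad\mathsf{done}(x),\quad\mathsf{test}_\rho(x),\quad\mathsf{pre}_q(x),\quad\mathsf{post}_q(x),\quad\mathsf{look}_{h,a}(o),$$

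where $q\in Q\cup\{\mathsf w\}$. We abbreviate $\mathsf m(x)\to\mathsf{test}_\rho(y)$ to $\rho(x,y)$.

A cell $x$ of height $h\le k$ with parent $p$ owns these clauses:

$$\begin{array}{llll}
(1)&\mathsf{done}(x)&\Leftarrow\ \mathsf{build}(p)\\
(2)&\mathsf{build}(p)&\Leftarrow\ \mathsf{first}(x,x),\ \mathsf{pre}_{\mathsf w}(x)\\
(3)&\mathsf{pre}_{\mathsf w}(x)&\Leftarrow\ a(x)\to\mathsf{post}_{\mathsf w}(x)&a\in\mathbb A\\
(4)&\mathsf{post}_{\mathsf w}(x)&\Leftarrow\ \mathsf{last}(x,x),\ \mathsf{done}(p)\\
(5)&\mathsf{test}_\rho(p)&\Leftarrow\ \mathsf{first}(x,x),\ \mathsf{pre}_q(x)&h<k,\ q=q_{\rho,h+1}\\
(6)&\mathsf{pre}_q(x)&\Leftarrow\ b(x),\ \mathsf m(x)\to\mathsf{look}_{h,a}(o),\ \mathsf{post}_{q'}(x)&q\xrightarrow{(a,b)}q'\\
(7)&\mathsf{post}_q(x)&\Leftarrow\ \mathsf{last}(x,x)&q\in Q\text{ accepting}\\
(8)&\mathsf{look}_{h,a}(o)&\Leftarrow\ \mathsf m(p),\ a(x),\ \mathsf{test}_{\mathsf{same}}(x)\\
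(9)&\mathsf{build}(x)&\Leftarrow\ \mathsf{done}(x)&h=0\\
(10)&\mathsf{test}_\rho(x)&\Leftarrow&h=0,\ \rho\ne\mathsf{next}\\
(\mathrm J)&\mathsf{post}_q(x)&\Leftarrow\ \mathsf{next}(x,y),\ \mathsf{pre}_q(y)&q\in Q\cup\{\mathsf w\}
\end{array}$$

In the *jump* clause (J), $y$ is any child of $p$ in the current store. The root owns clause (11) below, and every cell $x$ of positive height owns (N):

$$(11)\quad\mathsf{done}(o)\Leftarrow\qquad\qquad(\mathrm N)\quad\mathsf{build}(x)\Leftarrow\mathsf{New}(x).$$

We define $\sigma\triangleright\pi$ ("$\pi$ succeeds in $\sigma$") inductively.

- A datum succeeds if it belongs to $\sigma$.
- A goal succeeds if it is the head of a clause owned by a cell of $\sigma$ whose premises all succeed.
- $\sigma\triangleright d\to g$ if $\sigma,d\triangleright g$.
- $\sigma\triangleright\mathsf{New}(x)$ if $\sigma,y\triangleright\mathsf{build}(y)$ for some child $y\notin\sigma$ of $x$.

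Success is preserved when the store grows, since the cells created in a derivation can be renamed to avoid any finite set.

**Definition 16 (Spelling).** A leaf in $\sigma$ *spells* the empty word. A cell of height $h+1\le k$ spells a word $u$ of length $\ell_{h+1}$ if each of its children in $\sigma$ spells some word, and the letters on its children are exactly $u_i(z_i)$ for $i<\ell_{h+1}$, where $z_i$ is a child that spells $\langle i\rangle_h$.

Children without a letter are allowed. They arise because the machine cannot prevent an address from being built twice.

**Lemma 17 (Tests are correct).** *Let $x$ and $y$ have height $h\le k$ and spell $u$ and $v$ in $\sigma$. Suppose no cell of height at most $h$ is marked. Then $\sigma\triangleright\rho(x,y)$ if and only if $(u,v)\in\rho_h$.*

**Lemma 18 (The machine is correct).** *$\{o\}\triangleright\mathsf{build}(o)$ if and only if the reachability instance has a solution.*

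### 4.2 Encoding as a Type

Give each cell $x$ a type variable $Y_x$. Add symbols $\mathsf r^i_q$ and $\mathsf s^i_q$ for $i\in\{1,2\}$ and $q\in Q\cup\{\mathsf w\}$. List all symbols for data, goals and these auxiliaries as $P_1,P_2,\dots$, and identify $P_j(x)$ with the type

$$D(Y_x\times\dots\times Y_x)\qquad(j\text{ factors}).$$

Different pairs $(j,x)$ give different types.

Every clause except (J) mentions only a cell, its parent and the root. The jump also mentions a sibling, whose variable will not be in scope. We express it with a sum.

**Definition 19 (Encoding).** By recursion on height, $\mathsf{Rules}(x)$ is the product of the following types.

- For each clause $g\Leftarrow\pi_1,\dots,\pi_r$ owned by $x$, other than (J), take $\pi_1\times\dots\times\pi_r\to g$. Here
$$\mathsf{New}(x)=\nu Y_y.\,\bigl(\mathsf{Rules}(y)\to\mathsf{build}(y)\bigr)$$
for a child $y$ of $x$. The choice of $y$ only changes bound names.
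- If $x$ has parent $p$, take for all $q$ and $i$
$$\begin{array}{ll}
(\mathrm{J1})&\mathsf{pre}_q(x)\to\mathsf r^1_q(x)+\mathsf r^2_q(x),\\
(\mathrm{J2})&\mathsf r^i_q(x)\times\mathsf{test}_{\mathsf{next}}(x)\to\mathsf s^i_q(p),\\
(\mathrm{J3})&(\mathsf m(x)\to\mathsf s^i_q(p))\to\mathsf{post}_q(x).
\end{array}$$

The instance is encoded by $T^*=\nu Y_o.\,(\mathsf{Rules}(o)\to\mathsf{build}(o))$.

The free variables of $\mathsf{New}(x)$ are $Y_x$ and $Y_o$, and $T^*$ is closed. It contains one copy of the rules for each height, so it can be computed in polynomial time.

The sum in (J1) controls the order of a proof. The case split must come before the choice of $i$ in (J3), and therefore before $\mathsf m(x)$ is assumed. The test can use the mark, while the computation that continues at the sibling cannot.

**Lemma 20 (Runs give inhabitants).** *If $\{o\}\triangleright\mathsf{build}(o)$, then $\vdash T^*$.*

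### 4.3 Interpretation in a Kripke Model

We must exclude all other inhabitants. By Theorem 14 it suffices to give a Kripke model of the axioms.

Call $P_j(x)$ *basic* if it is used in some clause or in (J1)–(J3). Basic types other than data receive a *level*. For $x$ of height $h$ with parent $p$:

- $\mathsf{test}_\rho(x)$ and $\mathsf{look}_{h,a}(o)$ have level $h$;
- $\mathsf{pre}_q(x)$ and $\mathsf{post}_q(x)$ have level $h+1$ when $q\in Q$;
- all $\mathsf{build}$, $\mathsf{done}$, $\mathsf{pre}_{\mathsf w}$ and $\mathsf{post}_{\mathsf w}$ goals have level $k+2$;
- $\mathsf r^i_q(x)$ and $\mathsf s^i_q(p)$ have the level of $\mathsf{pre}_q(x)$.

No goal in the premises of a clause has a higher level than its head. In (J), the test has strictly lower level.

**Definition 21 (Countermodel).** Worlds are sets of cells and basic types, ordered by inclusion. There are three sorts.

1. For a store $\sigma$ and $0\le j\le k+2$, the world $W(\sigma,j)$ consists of:
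   - $\sigma$, and all basic types of level above $j$;
   - every goal $g$ with $\sigma\triangleright g$;
   - every $\mathsf r^i_q(x)$ with $\sigma\triangleright\mathsf{pre}_q(x)$;
   - every $\mathsf s^i_q(p)$ such that $\sigma\triangleright\mathsf{pre}_q(x)$ and $\sigma\triangleright\mathsf{test}_{\mathsf{next}}(x)$ for some child $x\in\sigma$ of $p$.
2. Let $\mathsf s^i_q(p)$ have level $l$. The world $V(\sigma,p,q,i)$ is obtained from $W(\sigma,l-1)$ by removing $\mathsf s^i_q(p)$, and removing $\mathsf r^i_q(y)$ for each child $y\in\sigma$ of $p$ with $\sigma\triangleright\mathsf{test}_{\mathsf{next}}(y)$.
3. The top world contains all cells and basic types.

A basic type is forced at the worlds that contain it, and $0$ is forced nowhere. By recursion on height, $\mathsf{New}(x)$ is forced where $\mathsf{Rules}(y)\to\mathsf{build}(y)$ is forced for every child $y$ of $x$. The atom $T^*$ is forced where $\mathsf{Rules}(o)\to\mathsf{build}(o)$ is. All other atoms, including type variables, are forced everywhere.

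### 4.4 Proof

**Lemma 22 (Rules hold).** *Every world that contains $x$ forces $\mathsf{Rules}(x)$.*

**Lemma 23 (Axioms hold).** *Every world forces $\mathsf{Ax}(\mathsf{cl}(T^*))$.*

**Theorem 24 (Complexity of inhabitation).** *In Tores with natural number indices, inhabitation of closed index-free types is TOWER-complete. The same holds if inhabitants must be index-free.*

*Proof.* Theorem 15 gives membership, and the two problems coincide by Theorem 14.

If a reachability instance has a solution, then $\vdash T^*$ by Lemmas 18 and 20. If it has none, then $W(\{o\},k+2)$ does not force $\mathsf{build}(o)$, by Lemma 18. It forces $\mathsf{Rules}(o)$ by Lemma 22, so it does not force $T^*$. By Lemma 23 and Theorem 14, $T^*$ is not inhabited. ∎

**Corollary 25.**

1. *No elementary function of the size of an inhabited closed index-free type bounds the size of its smallest Tores inhabitant, annotations included.*
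2. *No elementary-time translation from closed index-free types to closed positive index-free types preserves and reflects inhabitation.*

*Proof.* Type checking is syntax directed, and each rule enlarges the types involved at most polynomially. It therefore takes elementary time. A bound as in part 1 would give an elementary decision procedure by enumeration. A translation as in part 2 would give one by Proposition 3. ∎

Theorem 15 does not extend to goals with indices, even positive ones. The halting configurations of a two-counter machine are described by a recursive type with three indices, built from sums, products, existentials and equalities. A halting run gives an inhabitant. Conversely, an inhabitant gives a halting run, by Lemma 13 with $\mathcal C=\emptyset$ and the two-element algebra.

## 5 Related Work

Our work connects Mendler-style type systems with the complexity of intuitionistic proof search.

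The language and the question about proof search come from Jacob-Rao et al. (2018). Ahn and Sheard (2011) study which Mendler-style schemes terminate on negative datatypes. Uustalu and Vene (1999) relate mixed-variant Mendler-style types to ordinary inductive types by means of an existential type. Our operator $\Psi_R$ is a propositional form of that construction, extended to quantify over inner types. The inflationary reading of non-monotone types is discussed by Abel (2012). We know of no earlier decision procedure or complexity classification for inhabitation with non-positive Mendler-style types.

The closest work to Section 3 is fixed-point elimination. Ruitenburg (1984) and Mardaev (1993) show that positive fixed points are definable in intuitionistic propositional logic. Ghilardi et al. (2020) give an elimination algorithm, connect it with Pitts's quantifiers, and show that greatest fixed points are reached in one step. This last observation lies behind $G_R$. These results replace a fixed point by an equivalent formula, whereas we must keep non-positive types as constrained atoms. Our closure is that of Fischer and Ladner (1979), and Lemma 6 uses diagrams of finite algebras in the manner of Jankov (1963).

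The closest work to Section 4 is by Schubert, Urzyczyn and Walukiewicz-Chrząszcz on predicate logic with positive quantifiers. They prove co-2-NEXPTIME-hardness (2016), and a non-elementary bound for a variant that limits the eigenvariables available to a proof (2015). We borrow their view of proof search as a machine whose memory consists of eigenvariables and assumptions. Our types have no quantifiers or free atoms, and we place no limit on proofs. The nested counters go back to Stockmeyer (1974).

## 6 Conclusion and Future Work

Decidability in Tores extends from type checking to the inhabitation of index-free types, and fails for indexed goals. In the index-free case each binder type needs only one computable invariant. Nevertheless, dropping positivity raises the cost of deciding closed types from polynomial time to TOWER-complete.

Our lower bound uses sums for jumps and corecursion for creating cells. We have not determined the complexity when either is removed. It also relies on the fact that Tores cannot in general transport a value of $D(B)$ to $D(B')$ along an isomorphism between $B$ and $B'$. Whether adding such transport makes proof search easier is another open question.

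## A Appendix

### A.1 Proofs for Section 2

**Proof of Proposition 3.** If $X$ occurs only positively in a positive type $F$, then $A\to B\vdash F[A/X]\to F[B/X]$. This is the usual induction on $F$, for all variables and both polarities at once. Binders are handled by $\mathsf{rec}$ and $\mathsf{in}$, or by $\mathsf{corec}$ and $\mathsf{out}$.

Evaluate types as Boolean expressions, reading $\mu X.F$ as $F$ with $X$ false and $\nu X.F$ as $F$ with $X$ true. Given truth values for the free variables, let $\Gamma$ contain $X$ or $\neg X$ accordingly. We show by induction that $\Gamma\vdash T$ if $T$ is true and $\Gamma\vdash\neg T$ if it is false. Only binders need comment.

*Case $R=\mu X.F$.* If $R$ is false, then $\Gamma,\neg X\vdash\neg F$, and $\mathsf{rec}$ gives $\neg R$. If it is true, substitution gives $\Gamma\vdash F[0/X]$. Monotonicity gives $R^\circ$, and hence $R$.

*Case $R=\nu X.F$.* If $R$ is true, use $\mathsf{corec}$ with $C=1$. Otherwise $\Gamma\vdash\neg F[1/X]$, while $R$ implies $R^\circ$ and hence $F[1/X]$.

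Since $0$ is uninhabited (Jacob-Rao et al. 2018), a closed positive type is inhabited exactly when it evaluates to true. ∎

**Proof of Lemma 6.** Take a new atom $r_a$ for each $a\in\mathcal H$. Let $\delta$ be the conjunction of $r_\top$, $r_\bot\to\bot$, all $q_j\leftrightarrow r_{a_j}$, and all $(r_a\star r_{a'})\leftrightarrow r_{a\star a'}$ for $\star\in\{\wedge,\vee,\to\}$.

A valuation in a finite algebra $\mathcal K$ that sends $\delta$ to $\top$ defines a homomorphism $h$, where $ha$ is the value of $r_a$. It sends $\vec q$ to $h\vec a$. In part 1, the finite model property therefore gives $\varphi\vdash_i\delta\to r_d$. By Theorem 4, $\exists\vec p.\varphi\vdash_i\delta\to r_d$. Evaluate this in $\mathcal H$ with $r_a\mapsto a$ and $\vec q\mapsto\vec a$.

In part 2 we obtain $\delta\wedge r_d\vdash_i\varphi$, hence $\delta\wedge r_d\vdash_i\forall\vec p.\varphi$, and evaluate in the same way. ∎

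### A.2 Proofs for Section 3

**Proof of Lemma 8.** Finiteness and the claim about free variables follow from the definition. Induction on $T$ gives

$$\mathsf{cl}(T[U/X])=\mathsf{cl}(T)[U/X]\cup\mathsf{cl}(U)\qquad\text{if }X\text{ is free in }T.$$

In the case where $T$ binds $Y$, we choose $Y$ not free in $U$ and commute the two substitutions. This identity gives part 3 and $\mathsf{cl}(R^\circ)\subseteq\mathsf{cl}(R)$.

Saturation of $\mathsf{cl}(T)$ follows by induction on $T$. In the binder case, for $S\in\mathsf{cl}(F)$,

$$\mathsf{cl}(S[R/X])\subseteq\mathsf{cl}(S)[R/X]\cup\mathsf{cl}(R)\subseteq\mathsf{cl}(R).$$

A member of $\mathsf{cl}(F)$ without $X$ is unchanged by $[R/X]$, so it lies in $\mathsf{cl}(R)$. This completes part 2.

Substitution for free variables only changes parameters, so it preserves rank. Each binder occurrence in $T$ contributes one member of $\mathsf{cl}(T)$, which is a substitution instance of it. This gives the rank bound in part 1.

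For part 4, consider a binder occurrence $S$ in the body $F$ of $R$. If it lies within a parameter $A$ of $R$, then the member of $\mathsf{cl}(F)$ it contributes lies in $\mathsf{cl}(A)$ and does not contain $X$. Otherwise, every parameter of $R$ that meets $S$ is a parameter of $S$. Then every node counted in the rank of $S$, including its root, is counted in the rank of $R$. The latter also counts the root of $R$, so both inequalities are strict. ∎

**Proof of Lemma 10.** We use induction on rank, so $\vdash E_R$. The first conjunct of the axiom is the rule $\mathsf{in}$ or $\mathsf{out}$. The variable $X$ is not free in $L_R$ or $G_R$.

*Case $R=\mu X.F$.* Assume $X\to L_R$ and $F$. Together with $E_R$, Theorem 4 gives $\Psi_R(L_R)$, and hence $L_R$. The rule $\mathsf{rec}$ yields $R\to L_R$.

*Case $R=\nu X.F$.* Assume $G_R\to X$ and $G_R$. We obtain $X$, and Theorem 4 gives $X\wedge E_R\to F$. Hence $F$ holds, and $\mathsf{corec}$ yields $G_R\to R$. ∎

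**Proof of Lemma 12.** Each part is an induction on $T$.

1. Any family in a finite algebra takes finitely many values, so $h$ preserves all meets and joins. At a fixed point outside $\mathcal C$, transfinite induction shows that $h$ sends each $Z_\alpha$ to the corresponding stage over $\mathcal K$.
2. Index substitution fixes index-free types and never turns another type into one. So the same clause of Definition 11 applies on both sides.
3. The cases where $T=X$ or $X$ is not free in $T$ are immediate. Otherwise $T\notin\mathcal C$, as it contains $X$. Also $T[U/X]\notin\mathcal C$: either it is not index-free, or membership would force $U\in\mathcal C$ by Lemma 8(3). Again the same clause applies on both sides. ∎

**Proof of Lemma 13.** We use induction on the height of the typing derivation, for all $\mathcal C$, $\mathcal H$ and environments at once. Variables introduced by a rule are renamed to be fresh for $\mathcal C$. Write $\gamma=[\![\mathsf{Ax}(\mathcal C)]\!]\wedge[\![\Gamma]\!]$.

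*Case: variables, annotations, change of mode, unit, products, sums, functions and existentials.* These are the laws of a complete Heyting algebra, with Lemma 12(2) for instantiating indices.

*Case: equality.* Reflexivity is immediate. In either elimination rule, the induction hypothesis gives $\gamma\le[\![M=N]\!]$. If $M[\theta]\ne N[\theta]$, then $\gamma=\bot$. Otherwise unification cannot have failed, and $\theta$ factors through the most general unifier. Apply the induction hypothesis for the body at that factor, and then Lemma 12(2).

*Case: induction on an index.* Use induction on the value of the index.

*Case: folding or unfolding a stratified type.* The two types have the same value, by the recursion equations and Lemma 12(2, 3).

*Case: $\mathsf{in}$ or $\mathsf{out}$ at a type outside $\mathcal C$.* The eventual value $Z$ satisfies $\Phi(Z)\le Z$ for $\mu$ and $Z\le\Phi(Z)$ for $\nu$. By Lemma 12(2, 3), the unfolded type denotes $\Phi(Z)$ at the given indices.

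*Case: $\mathsf{rec}$ or $\mathsf{corec}$ at a type outside $\mathcal C$.* For $\mathsf{rec}$, let $c(\vec n)$ be the value of the result type at indices $\vec n$. The induction hypothesis shows, for every $Z$, that

$$\gamma\wedge Z(\vec n)\le c(\vec n)\text{ for all }\vec n\quad\text{implies}\quad\gamma\wedge\Phi(Z)(\vec n)\le c(\vec n)\text{ for all }\vec n.$$

By transfinite induction, $\gamma\wedge Z_\alpha(\vec n)\le c(\vec n)$ for all $\alpha$ and $\vec n$. For $\mathsf{corec}$, let $c(\vec n)$ be the value of the argument type. The same argument gives $\gamma\wedge c(\vec n)\le Z_\alpha(\vec n)$.

*Case: $\mathsf{in}$ or $\mathsf{out}$ at $R\in\mathcal C$.* By Lemma 8(2), the type $R^\circ$ has the same value as the formula $R^\circ$. Use the first conjunct of $\mathsf{ax}(R)$.

*Case: $\mathsf{rec}$ at $R=\mu X.F\in\mathcal C$.* The conclusion is $R\to C$, where $C$ may be any Tores type. Let $c=[\![C]\!]$.

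The set $\mathcal C'=\mathcal C\cup\mathsf{inn}(R)$ is saturated and contains $\mathsf{cl}(F)$. Its new members contain $X$, so passing to $\mathcal C'$ does not change the interpretation of $\Gamma$ or $C$.

Take any homomorphism $h:\mathcal H\to\mathcal K$ with $\mathcal K$ finite. Extend $h\eta$ by arbitrary values for $X$ and the inner types. The induction hypothesis for $\mathcal C'$ and Lemma 12(1) give

$$([\![X]\!]\Rightarrow hc)\wedge[\![E_R]\!]\wedge[\![F]\!]\ \le\ h(\gamma\Rightarrow c).$$

By Lemma 6(1), $\gamma\wedge\Psi_R(c)\le c$ in $\mathcal H$.

If $\gamma\wedge z\le c$, then (M) gives $\gamma\wedge\Psi_R(z)\le\gamma\wedge\Psi_R(c)\le c$. Starting from $z=\bot$ and iterating, we get $\gamma\wedge[\![L_R]\!]\le c$. The second conjunct of $\mathsf{ax}(R)$ now gives $\gamma\wedge\eta(R)\le c$.

*Case: $\mathsf{corec}$ at $R=\nu X.F\in\mathcal C$.* The conclusion is $C\to R$. With $\mathcal C'$, $c$ and $h$ as before, the induction hypothesis gives

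$$h\gamma\wedge[\![E_R]\!]\wedge(hc\Rightarrow[\![X]\!])\wedge hc\le[\![F]\!].$$

Hence $h(\gamma\wedge c)\le[\![X\wedge E_R\to F]\!]$. By Lemma 6(2), $\gamma\wedge c\le[\![G_R]\!]$. The second conjunct of $\mathsf{ax}(R)$ gives $\gamma\wedge c\le\eta(R)$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 17.** We use induction on height. At height $0$ only clause (10) applies, and it gives the right answers for the empty word.

Let $x$ and $y$ have height $h+1$, and put $\sigma'=\sigma,\mathsf m(x)$. The induction hypothesis applies in $\sigma'$ to all children of $x$ and $y$. Let $z_i$ be the child of $y$ that spells $\langle i\rangle_h$ and carries a letter.

The cell $x$ is the only marked cell of height $h+1$. By clause (8), $\sigma',\mathsf m(z_i)\triangleright\mathsf{look}_{h,a}(o)$ holds exactly when some child $z$ of $x$ carries $a$ and $\sigma'\triangleright\mathsf{same}(z_i,z)$. By the induction hypothesis this says $u_i=a$.

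For $q\in Q$, only clause (6) derives $\mathsf{pre}_q(z)$, and it requires a letter on $z$. So among the children of $y$, only the $z_i$ can satisfy this goal. At $z_i$, clause (6) takes a transition on $(u_i,v_i)$. After that, (J) can succeed only through $z_{i+1}$, and (7) applies exactly when $i$ is the last position and the state is accepting.

Downward induction on $i$ now shows that $\sigma'\triangleright\mathsf{pre}_q(z_i)$ if and only if the automaton accepts from $q$ the suffix of $(u,v)$ starting at position $i$. Clause (5) can succeed only through $z_0$, in state $q_{\rho,h+1}$. ∎

**Proof of Lemma 18.** Apart from (11), each clause whose head has level $k+2$ has exactly one premise that leads to another such goal. Its remaining premises are tests. So a derivation of $\mathsf{build}(o)$ is a sequence of positions $(\sigma,g)$ ending at $\mathsf{done}(o)$, with tests as side conditions. No store in this sequence contains a mark.

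Let $x\in\sigma$ have height $h\le k$ and no children in $\sigma$, where $\sigma$ has no marks. Call $(\sigma',\mathsf{done}(x))$ a *completion* if $x$ spells a word in $\sigma'$, and $\sigma'$ adds to $\sigma$ only proper descendants of $x$ and letters on them. We prove two claims by induction on $h$.

- Every sequence from $(\sigma,\mathsf{build}(x))$ to $\mathsf{done}(o)$ passes through a completion.
- For every word of length $\ell_h$, a completion spelling that word can be reached.

For $h=0$ only clause (9) applies. For $h>0$, the clauses for $\mathsf{build}(x)$ are (N) and (2). By the induction hypothesis and clause (1), each use of (N) returns to $\mathsf{build}(x)$ with one more child. That child spells a word of length $\ell_{h-1}$, and every such word is possible.

Eventually (2) is used. Lemma 17 applies to all tests that follow, because writing a letter on a cell does not change what that cell spells. So (2), (3) and (J) visit children that spell $\langle0\rangle_{h-1},\langle1\rangle_{h-1},\dots$ in order, and write one freely chosen letter on each. The only exit is (4), at the last address, and it leads to a completion. This pass can be carried out whenever all addresses have first been built. Both claims follow.

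The same analysis applies at the root, whose children spell arbitrary words of length $\ell_k$. There, (2), (J) and (4) require the visited children to spell a $\leadsto$-sequence from $I$ to $J$. The letters written on these children play no role. ∎

**Proof of Lemma 20.** Let $\Gamma_\sigma$ consist of the data in $\sigma$ and the types $\mathsf{Rules}(x)$ for cells $x\in\sigma$. We show by induction that $\sigma\triangleright\pi$ implies $\Gamma_\sigma\vdash\pi$. Data, implications and clauses other than (J) are immediate.

*Case $\mathsf{New}(x)$.* We have $\Gamma_\sigma,\mathsf{Rules}(y)\vdash\mathsf{build}(y)$ with $y\notin\sigma$. The variable $Y_y$ is not free in $\Gamma_\sigma$, so Example 2 applies.

*Case (J).* We have $\mathsf{pre}_q(y)$ and $\mathsf m(x)\to\mathsf{test}_{\mathsf{next}}(y)$. Use (J1) at $y$ and split into cases. In the case $\mathsf r^i_q(y)$, (J2) at $y$ gives $\mathsf m(x)\to\mathsf s^i_q(p)$. Then (J3) at $x$ gives $\mathsf{post}_q(x)$.

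Thus $\mathsf{Rules}(o)\vdash\mathsf{build}(o)$, and Example 2 gives $\vdash T^*$. ∎

**Proof of Lemma 22.** We use induction on the height of $x$. Note that $W(\sigma,j)\subseteq W(\sigma',j')$ when $\sigma\subseteq\sigma'$ and $j'\le j$.

The worlds containing $x$ are closed upwards. So it suffices to take such a world $w$ and a factor $\pi\to c$ of $\mathsf{Rules}(x)$ with $w\nVdash c$, and to show $w\nVdash\pi$. The top world forces every conclusion, so two cases remain.

*Case $w=W(\sigma,j)$.* The basic types in $c$ have level at most $j$.

- *Clauses (1)–(11).* The head does not succeed in $\sigma$, so some premise does not. A failed datum or goal is absent from $w$, since the goals involved have level at most $j$. A failed premise $d\to g$ is refuted at $W((\sigma,d),j)$.
- *Clause (N).* Choose a child $y\notin\sigma$. Then $\mathsf{build}(y)$ does not succeed in $\sigma,y$. The world $W((\sigma,y),j)$ omits it and forces $\mathsf{Rules}(y)$ by the induction hypothesis. Hence $w\nVdash\mathsf{New}(x)$.
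- *(J1) and (J2).* These follow directly from the definition of $W(\sigma,j)$.
- *(J3).* Here $\mathsf{post}_q(x)$ does not succeed in $\sigma$. Let $w'=V((\sigma,\mathsf m(x)),p,q,i)$. Suppose a type removed in forming $w'$ belonged to $w$. Then some child $y\in\sigma$ of $p$ would satisfy $\sigma\triangleright\mathsf{pre}_q(y)$ and $\sigma,\mathsf m(x)\triangleright\mathsf{test}_{\mathsf{next}}(y)$, where for $\mathsf s^i_q(p)$ we use that success persists. Clause (J) would then make $\mathsf{post}_q(x)$ succeed. So $w\subseteq w'$. Since $w'$ contains $\mathsf m(x)$ and omits $\mathsf s^i_q(p)$, the premise fails at $w$.

*Case $w=V(\sigma,p,q,i)$.* The world $w^+=W(\sigma,l-1)$ lies above $w$ and has the same cells. If $w^+\nVdash c$, then $w^+\nVdash\pi$ by the previous case, and so $w\nVdash\pi$.

Otherwise $c$ was made false by the removal. It is not the conclusion of (J1), because every $\mathsf r^{3-i}_q(y)$ remains. So the factor is (J2), $c=\mathsf s^i_q(p)$, and $x$ is a child of $p$. If $\mathsf{test}_{\mathsf{next}}(x)\in w$, then this goal succeeds in $\sigma$, because its level is below $l$. In that case $\mathsf r^i_q(x)$ was removed. Either way the premise fails. ∎

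**Proof of Lemma 23.** Every member of $\mathsf{cl}(T^*)$, or of some $\mathsf{cl}(\mathsf{Rules}(y)\to\mathsf{build}(y))$, has one of three forms: $0$, $D(B)$, or $\nu Y.(A\to D(B))$ with $Y$ free in $B$. We show that the axiom of every type of these forms holds at all worlds.

*Case $R=0$.* Both conjuncts have the antecedent $0$, which is forced nowhere.

*Case $R=D(B)$.* The top world forces $R$ and does not force $0$. So $R\to0$ is forced nowhere, and $R^\circ\to R$ holds. The formula $L_R$ is provable, as observed after Definition 9.

*Case $R=\nu Y.(A\to D(B))$.* The conclusion of $R^\circ$ is $D(B[R/Y])$. It contains a $\nu$, so it is not basic and is forced everywhere. Hence $R\to R^\circ$ holds.

The conjunct $G_R\to R$ is trivial unless $R$ is some $\mathsf{New}(x)$ or $T^*$, because all other types of this form are forced everywhere. We treat $\mathsf{New}(x)$ by induction on the height of $x$, and $T^*$ last.

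Let $y$ be any child of $x$, or let $y=o$ if $R=T^*$. Name the bound variable of $R$ as $Y_y$, so that its body is

$$F=\mathsf{Rules}(y)\to\mathsf{build}(y).$$

The inner types contain $Y_y$ and have their free variables among those of $F$. Hence none of them is $T^*$, and the only one that can have the form $\mathsf{New}(z)$ is $\mathsf{New}(y)$. By the induction hypothesis and the cases already treated, $E_R$ holds everywhere. So does the variable $Y_y$.

Theorem 4 gives $G_R\vdash_i Y_y\wedge E_R\to F$. Thus a world that forces $G_R$ forces $F$ for every admissible choice of $y$. By Definition 21 it forces $R$. ∎
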